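\documentclass[11pt]{article}
\usepackage[top=1in,bottom=1.1in,left=1in,right=1in]{geometry}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{Proximal splitting in positively curved manifolds and its optimal deterministic rate on high-dimensional spheres}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the minimization of the average of $N$ convex $L$-Lipschitz functions by means of their resolvents. The domain is a closed ball of radius $r<\pi/(4\sqrt{\kappa})$ in a complete Riemannian manifold which is a CAT$(\kappa)$ space and has sectional curvature at least $\kappa_0>0$. We give a deterministic splitting algorithm whose error after $n$ evaluations of each resolvent is at most an absolute constant times
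\[\frac{Lr}{n\sqrt{1+\kappa_0r^2\log n}}.\]
This is asymptotically smaller than $Lr/n$, the best dimension-free order that deterministic algorithms can attain in Euclidean spaces. For $N\ge2$ we prove a matching lower bound for all deterministic algorithms on spheres of dimension at least $3nN$.
\end{abstract}

\section{Introduction}

The proximal point algorithm of Martinet \cite{Mar70} and Rockafellar \cite{Roc76} minimizes a convex function by iterating its resolvent. For a function of the form
\begin{equation}\label{def-f}
f=\frac1N\sum_{i=1}^Nf_i
\end{equation}
this resolvent is usually out of reach, and splitting algorithms work instead with the resolvents of the summands. The simplest such algorithm applies them in cyclic order. It was studied by Bertsekas \cite{Ber11} in Euclidean spaces and by Ba\v{c}\'{a}k \cite{Bac14} in locally compact CAT$(0)$ spaces (see Pischke \cite{Pis26} for weak convergence without local compactness). In CAT$(\kappa)$ spaces with $\kappa>0$, its convergence was investigated by Ohta and P\'{a}lfia \cite{OhtPal15}, who penalize with the squared distance, and by Esp\'{i}nola and Nicolae \cite{EspNic16}, who use the resolvent of Kimura and Kohsaka \cite{KimKoh16}. For Lipschitz summands, estimates of the kind used in these works lead to an error of order $n^{-1/2}$ after $n$ cycles.

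It is natural to ask how fast a splitting algorithm can be, and how the answer depends on the curvature. For $L$-Lipschitz summands on a Euclidean ball of radius $r$, Woodworth and Srebro \cite{WooSre16} proved that the smallest error which a deterministic algorithm can guarantee in all dimensions with $nN$ resolvent evaluations is of order $Lr/n$. On manifolds, complexity has mainly been studied for gradient and subgradient methods, starting with Zhang and Sra \cite{ZhaSra16}. Accelerated methods for smooth functions were obtained, among others, by Mart\'{i}nez-Rubio \cite{MR22} and Kim and Yang \cite{KimYan22}. They recover the Euclidean rates up to geometric or logarithmic factors. The lower bounds of Criscitiello and Boumal \cite{CriBou23}, recently sharpened in \cite{Cri26,Wu26}, show that negative curvature makes first-order minimization harder. We are not aware of earlier matching bounds for splitting algorithms in positive curvature.

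In this paper we show that positive curvature makes splitting faster. Let $X$ be a closed ball of radius $r<\pi/(4\sqrt\kappa)$ in a complete Riemannian manifold which is a CAT$(\kappa)$ space and has sectional curvature at least $\kappa_0>0$, and put
\begin{equation}\label{def-R}
R_n=\frac{r}{\sqrt{1+\kappa_0r^2\log n}}.
\end{equation}
For convex $L$-Lipschitz summands on $X$, Theorem \ref{thm-upper} gives an algorithm whose error after $n$ cycles is at most $CLR_n/n$, where $C$ is an absolute constant. Theorem \ref{thm-lower} shows that on spheres of dimension at least $3nN$, and for $N\ge2$, no deterministic algorithm improves on this by more than an absolute factor. Hence the dimension-free deterministic complexity of splitting on spheres is determined in all the parameters $n$, $N$, $L$, $r$ and $\kappa$. For large $n$ the optimal error is of order $L/(n\sqrt{\kappa\log n})$, whatever the radius.

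The source of the gain is Lemma \ref{lemma-key}: if a convex Lipschitz function is almost affine along a segment, then its subgradients at inner points are almost tangent to that segment. This can be viewed as a quantitative relative of the rigidity of affine functions \cite{Inn82}. We use it twice. First, it shows that Moreau envelopes are closer to being convex than the upper curvature bound alone would give (Lemma \ref{lemma-almost}). Second, it shows that a coarsely smoothed problem, which is cheap to solve, already locates an accurate solution of the original problem in a small ball (Lemma \ref{lemma-loc}).

The other ingredients are adapted from known ones. The combination of smoothing and acceleration goes back to Nesterov \cite{Nes83,Nes05} and was used for splitting in \cite{WooSre16}. Our step sizes are those of \cite{Nes83,BecTeb09}, and decreasing smoothing parameters appear, for instance, in \cite{AllHaz16}. The lower bound uses the adversary of \cite{WooSre16}, which we transfer to the sphere by means of weighted powers similar to the convex functions of Kendall \cite{Ken91}.

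\section{Preliminaries}

We refer to \cite{Bri99} for CAT$(\kappa)$ spaces and to \cite{CheEbi75} for Riemannian comparison theorems. Throughout, $M$ is a complete Riemannian manifold of finite dimension at least $2$ which, with its distance $d$, is a CAT$(\kappa)$ space, and whose sectional curvature is at least $\kappa_0>0$. Then the sectional curvature is at most $\kappa$, and the inverse $\log_xy$ of the exponential map is defined and smooth for $d(x,y)<\pi/\sqrt\kappa$. The sphere of curvature $\kappa$ is an example with $\kappa_0=\kappa$. Every compact connected manifold of positive sectional curvature is an example for suitable $\kappa_0$ and $\kappa$.

We denote closed balls by $B(x,\rho)$ and fix $X=B(o,r)$, where $0<r<\pi/(4\sqrt\kappa)$. The set $X$ is compact and convex, its diameter is less than $\pi/(2\sqrt\kappa)$, and $d(\cdot,a)$ is convex on $X$ for every $a\in X$. Here a function is called {\it convex} if it is convex along geodesics.

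Let $h:X\to\mathbb R$ be convex and $L$-Lipschitz. For $\lambda>0$, the {\it resolvent} of $h$ is
\begin{equation}\label{def-res}
J^h_\lambda(x)=\argmin_{u\in X}\left[h(u)+\frac1\lambda\psi(d(x,u))\right],\qquad \psi(s)=\frac1\kappa\left(\frac1{\cos(\sqrt\kappa s)}-\cos(\sqrt\kappa s)\right).
\end{equation}
The minimum point exists and is unique for every $x\in X$ (see \cite[Theorem 4.2]{KimKoh16}). By compactness, $J^h_\lambda$ is continuous. The minimum value in \eqref{def-res} is the {\it Moreau envelope} $e^h_\lambda(x)$.

A {\it splitting algorithm} for \eqref{def-f} is a deterministic procedure which knows $X$, $L$ and $N$, has access to the functions $f_i$ only through calls, and returns a point of $X$. A {\it call} consists in choosing $i\in\{1,\ldots,N\}$, $x\in X$ and $\lambda>0$, depending on the previous answers, and receiving $J^{f_i}_\lambda(x)$. A {\it cycle} consists of one call for each $i$.

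Multiplying distances by $\sqrt\kappa$ and functions by $\sqrt\kappa/L$ only changes the parameter of the resolvents. Therefore, except in the statements of the theorems and in the remarks, we assume that
\[\kappa=L=1,\qquad\text{so that}\qquad 0<\kappa_0\le1\quad\text{and}\quad r<\pi/4.\]

For $\delta\ge0$, a vector $\xi\in T_xM$ is a {\it $\delta$-subgradient} of $h$ at $x$ if $h(z)\ge h(x)+\ip{\xi}{\log_xz}-\delta$ for all $z\in X$. For $\delta=0$ it is a {\it subgradient}. At interior points of $X$ subgradients exist (see \cite[Chapter 3]{Udr94}) and have norm at most $1$. By a {\it segment} we mean a unit speed geodesic $\gamma:[0,\theta]\to X$. For a vector $\xi$ at $\gamma(t)$, we write $\xi^\perp$ for its component orthogonal to $\gamma'(t)$. The {\it defect} of a function $\varphi:[0,\theta]\to\mathbb R$ is
\[\sup_{0\le t\le\theta}\left[\left(1-\frac t\theta\right)\varphi(0)+\frac t\theta\varphi(\theta)-\varphi(t)\right].\]

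We record three geometric facts. First, every segment satisfies
\begin{equation}\label{depth}
d(o,\gamma(t))\le r-t(\theta-t)/2.
\end{equation}
Indeed, the CAT$(1)$ inequality and $(\log\cos)''\le-1$ give
\[\cos d(o,\gamma(t))\ge\frac{\sin t+\sin(\theta-t)}{\sin\theta}\cos r=\frac{\cos(\theta/2-t)}{\cos(\theta/2)}\cos r\ge\left(1+\frac{t(\theta-t)}2\right)\cos r,\]
while $\cos s-\cos r\le(r-s)\sin r\le(r-s)\cos r$ for $0\le s\le r$.

Second, since the curvature is nonnegative, Toponogov's theorem shows that for $x,w\in X$, $V\in T_xM$ and every segment $\gamma$,
\begin{equation}\label{nonneg}
d(\exp_xV,w)\le|V-\log_xw|\qquad\text{and}\qquad t\mapsto d(\gamma(t),w)^2-t^2\ \text{ is concave}.
\end{equation}

Third, let $\gamma$ be a segment, $u$ a geodesic in $X$ of any constant speed, and $q(t)=d(\gamma(t),u(t))^2$. Then
\begin{equation}\label{second}
q''(t)\ge-4\left|\left(\log_{\gamma(t)}u(t)\right)^\perp\right|^2\qquad\text{whenever }q(t)\le1/2.
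\end{equation}
To see this, let $c:[0,1]\to X$ be the geodesic from $\gamma(t)$ to $u(t)$ and $Y$ the Jacobi field along $c$ with end values $\gamma'(t)$ and $u'(t)$. The second variation formula gives $q''(t)\ge2\int_0^1(|Y'|^2-|Y\wedge c'|^2)$. In a parallel frame $Y(s)=Y(0)+\int_0^sY'$, so $|Y\wedge c'|^2\le2|Y(0)\wedge c'(0)|^2+2q(t)\int_0^1|Y'|^2$, and \eqref{second} follows.

We can write $\psi(s)=\chi(s^2)$, where $\chi(s)=s+s^2/6+\cdots$ has nonnegative Taylor coefficients. Thus $\chi$ is convex, $\chi'\ge1$ and $\psi(s)\ge s^2$. Moreover, $\psi(s)\le s^2+s^4$ and $\psi''(s)\le4$ for $0\le s\le1/2$. With $u=J^h_\lambda(x)$, let
\[G^h_\lambda(x)=-\frac2\lambda\,\chi'\!\left(d(x,u)^2\right)\log_xu\]
be the gradient of $\psi(d(\cdot,u))/\lambda$ at $x$. This vector field is continuous, and each of its values is computed from one value of the resolvent. The following properties will be needed in the next section.

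\begin{lemma}\label{lemma-env}
Let $h:X\to\mathbb R$ be convex and $1$-Lipschitz, $0<\lambda\le1/4$, $e=e^h_\lambda$ and $G=G^h_\lambda$.
\begin{itemize}
\item[(i)] We have $|G|\le1$ and $h-\lambda/4\le e\le h$. If $\xi$ is a subgradient of $h$ at $x$, then $e(x)\ge h(x)-\lambda|\xi|^2/4$.
\item[(ii)] If $x,\exp_xV\in X$ and $|V|\le1/4$, then $e(\exp_xV)\le e(x)+\ip{G(x)}V+2|V|^2/\lambda$.
\item[(iii)] For every segment $\gamma$, the function $\varphi=e\circ\gamma$ is $C^1$ with $\varphi'=\ip{G\circ\gamma}{\gamma'}$, and
\[t\mapsto\varphi(t)+\lambda\int_0^t(t-s)\left|G(\gamma(s))^\perp\right|^2ds\]
is convex.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Let $u=J^h_\lambda(x)$ and $s=d(x,u)$. Moving $u$ towards $x$ cannot decrease the expression in \eqref{def-res}, so $|G(x)|=\psi'(s)/\lambda\le1$. In particular, $s\le\lambda/2$. Clearly $e\le h$. The lower bounds on $e$ follow from $\psi(s)\ge s^2$ together with $h(u)\ge h(x)-s$ and $h(u)\ge h(x)-|\xi|s$, respectively.

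(ii) We have $e\le h(u)+\psi(d(\cdot,u))/\lambda$, with equality at $x$. By Hessian comparison, at distance $s\le1/2$ from $u$ the Hessian of $\psi(d(\cdot,u))$ is at most $\max\{\psi''(s),\psi'(s)/s\}\le4$.

(iii) Fix $t\in(0,\theta)$. For small $\tau>0$, let $u:[t-\tau,t+\tau]\to X$ be the geodesic from $J^h_\lambda(\gamma(t-\tau))$ to $J^h_\lambda(\gamma(t+\tau))$ and let $q=d(\gamma,u)^2$. On this interval $\varphi\le h\circ u+\chi(q)/\lambda$, with equality at both ends. The function $h\circ u$ is convex and $(\chi\circ q)''\ge\chi'(q)q''$. As $\tau\to0$, the geodesic $u$ shrinks to $J^h_\lambda(\gamma(t))$. Hence, by \eqref{second} and $\chi'\ge1$,
\[\liminf_{\tau\to0}\frac{\varphi(t+\tau)+\varphi(t-\tau)-2\varphi(t)}{\tau^2}\ge-\lambda\left|G(\gamma(t))^\perp\right|^2.\]
A continuous function with nonnegative lower second symmetric derivative is convex, which proves the convexity assertion. Together with (ii), it shows that $\varphi$ is differentiable on $(0,\theta)$ with the stated derivative, and this derivative extends continuously to $[0,\theta]$.
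\end{proof}

\section{Main results}

We begin with the estimate through which the lower curvature bound $\kappa_0$ enters.

\begin{lemma}\label{lemma-key}
Let $h:X\to\mathbb R$ be convex and $1$-Lipschitz and let $\gamma:[0,\theta]\to X$ be a segment such that $h\circ\gamma$ has defect at most $\delta$. If $0<t<\theta$ and $\xi$ is a $\delta$-subgradient of $h$ at $\gamma(t)$ with $|\xi|\le1$, then
\[|\xi^\perp|\le6\,\delta^{\kappa_0t(\theta-t)/7}.\]
\end{lemma}
\begin{proof}
It suffices to consider $\delta>0$. Put $P=\kappa_0t(\theta-t)<1$, $a=\gamma(0)$, $b=\gamma(\theta)$ and $m=\gamma(t)$. In this proof we multiply distances and $h$ by $\sqrt{\kappa_0}\le1$ and keep the same notation. The hypotheses still hold with the same $\delta$, the curvature is now at least $1$, and $t(\theta-t)=P$. By \eqref{depth}, $X$ contains $B(m,y_0)$, where $y_0=P/8$.

By symmetry, suppose that $h(a)\ge h(b)$ and define
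\[g=h-h(a)+\frac{h(a)-h(b)}\theta\,d(\cdot,a).\]
Then $g$ is convex and $2$-Lipschitz, $g(a)=g(b)=0$ and $-\delta\le g(m)\le0$. Let $p=1+P/6$ and $\beta(y)=2y_0(y/y_0)^p$. We claim that
\begin{equation}\label{barrier}
g(z)\le\beta(d(z,m))\qquad\text{for all }z\in B(m,y_0).
\end{equation}
This holds at the center and on the boundary of the ball. If it fails, then $g-\beta(d(\cdot,m))$ has a positive maximum at a point $z$ with $y=d(z,m)\in(0,y_0)$. Since $g(z)>0$, we have $z\ne a,b$.

Let $c\in\{a,b\}$, $\ell=d(m,c)$ and $D=d(z,c)$. Denote by $\alpha$ and $\zeta$ the angles at $m$ and $z$ of the triangle with vertices $m,z,c$. Prolong the geodesic from $c$ to $z$ by a small length $\tau$. By convexity, $g$ increases by at least $\tau g(z)/D$, while $d(\cdot,m)$ increases by $\tau\cos\zeta+o(\tau)$. By maximality, $\beta'(y)\cos\zeta\ge g(z)/D>\beta(y)/D$, that is,
\[\cos\zeta>\frac y{pD}.\]
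Toponogov's theorem for the hinges at $m$ and $z$ gives
\[\cos D\ge\cos\ell\cos y+\sin\ell\sin y\cos\alpha,\qquad\cos\ell\ge\cos D\cos y+\sin D\sin y\cos\zeta.\]
Substituting the first inequality into the second and dividing by $\sin\ell\sin y$, we get
\[\sin y\cot\ell-\cos y\cos\alpha\ge\frac{\sin D\cos\zeta}{\sin\ell}>\frac{y}{p\sin\ell}\cdot\frac{\sin D}D\ge\frac{y(1-y)}{p\,\ell}.\]
The last step holds because $|D-\ell|\le y$ and, on $[0,\pi/2]$, the function $s\mapsto(\sin s)/s$ is $1/2$-Lipschitz and at least $1/2$. We add these inequalities for $c=a$ and $c=b$. The two angles $\alpha$ have sum $\pi$, and the two lengths $\ell$ have sum $\theta$ and product $P$. As $0<\cot\ell\le1/\ell-\ell/3$, we obtain
\[y\,\frac\theta P\left(1-\frac P3\right)>\frac{y(1-y)}p\cdot\frac\theta P.\]
This is impossible, since $p(1-P/3)<1-P/6<1-y$. Thus \eqref{barrier} holds.

Suppose that $\xi^\perp\ne0$ and $\delta\le y_0$. Take $y=y_0(\delta/y_0)^{1/p}$ and $z=\exp_m(y\xi^\perp/|\xi^\perp|)$. The gradient of the convex function $d(\cdot,a)$ at $m$ is $\gamma'(t)$, so $d(z,a)\ge d(m,a)$. Therefore
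\[2\delta=\beta(y)\ge g(z)\ge g(m)+y|\xi^\perp|-\delta\ge y|\xi^\perp|-2\delta.\]
Because $1-1/p\ge P/7$, it follows that $|\xi^\perp|\le4(\delta/y_0)^{P/7}$. This bound is trivially true if $\xi^\perp=0$ or $\delta>y_0$. Finally, $y_0^{-P/7}=(8/P)^{P/7}\le8^{1/7}<3/2$.
\end{proof}

In CAT$(0)$ spaces, Moreau envelopes are convex because the distance is jointly convex. That argument is not available here, and Lemma \ref{lemma-env} only gives convexity up to an error of order $\lambda$. The next result gains a logarithmic factor. Put
\[\eta(\lambda)=\lambda\min\left\{2,\frac{C_1}{\kappa_0\log(1/\lambda)}\right\},\qquad C_1=1008.\]

\begin{lemma}\label{lemma-almost}
With the notation and assumptions of Lemma \ref{lemma-env}, for all $y,w\in X$,
\[e(w)\ge e(y)+\ip{G(y)}{\log_yw}-\min\left\{\frac\lambda2d(y,w)^2,\ \eta(\lambda)\right\}.\]
\end{lemma}
\begin{proof}
Let $\gamma:[0,\theta]\to X$ be the segment from $y$ to $w\ne y$, $\varphi=e\circ\gamma$ and $\Gamma=\varphi(\theta)-\varphi(0)-\theta\varphi'(0)$. By Lemma \ref{lemma-env},
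\begin{equation}\label{gap}
\Gamma\ge-\lambda\int_0^\theta(\theta-t)\left|G(\gamma(t))^\perp\right|^2dt\ge-\frac{\lambda\theta^2}2\ge-\frac{5\lambda}4.
\end{equation}
Since this holds for all pairs of points and $h-\lambda/4\le e\le h$, the vector $G(x)$ is a $2\lambda$-subgradient of $h$ at $x$ for every $x\in X$.

Suppose first that the defect of $h\circ\gamma$ exceeds $2\lambda$. Then the convex function $\varphi(t)+\lambda t^2/2$ has defect at least $7\lambda/4$. It lies above its tangent at $0$, so its defect is at most $\Gamma+\lambda\theta^2/2$. Hence $\Gamma\ge0$.

Otherwise, Lemma \ref{lemma-key} applies with $\delta=2\lambda\le\sqrt\lambda$ and yields
\[\left|G(\gamma(t))^\perp\right|^2\le36\,\lambda^{\kappa_0t(\theta-t)/7}\le36\,\lambda^{\kappa_0\theta\min\{t,\theta-t\}/14}.\]
The integral in \eqref{gap} is then at most $72\,\theta\int_0^\infty\lambda^{\kappa_0\theta t/14}dt=C_1/(\kappa_0\log(1/\lambda))$.
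\end{proof}

Let now $f$ be of the form \eqref{def-f}, where each $f_i:X\to\mathbb R$ is convex and $1$-Lipschitz, and write
\[f^*=\min_Xf,\qquad e_\lambda=\frac1N\sum_{i=1}^Ne^{f_i}_\lambda,\qquad G_\lambda=\frac1N\sum_{i=1}^NG^{f_i}_\lambda.\]
By averaging, $|G_\lambda|\le1$, $f-\lambda/4\le e_\lambda\le f$, and Lemmas \ref{lemma-env}(ii) and \ref{lemma-almost} hold for $e_\lambda$ and $G_\lambda$.

Our algorithm runs in stages. Let $A\ge1000$ be an absolute constant, which will be fixed in the proof of Theorem \ref{thm-upper}, and let $0<\lambda\le r/(2A)$. We say that $z\in X$ is {\it $\lambda$-admissible} if
\[d(z,o)\le r-A\lambda\qquad\text{and}\qquad f(z)\le f^*+16A\lambda.\]
To keep the iterates in $X$ we use the penalty $\Pi(x)=\max\{d(x,o)-r+A\lambda,0\}^2/\lambda$. Define $t_1=1$ and $t_{k+1}>0$ by $t_{k+1}^2-t_{k+1}=t_k^2$, so that $k/2\le t_k\le k$. Put $\alpha_0=0$ and $\alpha_k=(t_k-1)/t_{k+1}$ for $k\ge1$. Starting from $x_{-1}=x_0=z$, let
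\begin{equation}\label{alg}
y_k=\exp_{x_k}\left(-\alpha_k\log_{x_k}x_{k-1}\right),\qquad x_{k+1}=\exp_{y_k}\left(-\frac\lambda6\big(G_\lambda(y_k)+\nabla\Pi(y_k)\big)\right)
\end{equation}
for $0\le k<K$, and denote $S(z,\lambda,K)=x_K$. This stage takes $K$ cycles.

\begin{lemma}\label{lemma-stage}
Let $0<\lambda\le r/(2A)$, let $K\ge1$ satisfy $\lambda^2K\le1$, and let $z$ be $\lambda$-admissible. Then all the points in \eqref{alg} belong to $B(o,r-A\lambda/2)$, and $z'=S(z,\lambda,K)$ satisfies
\[e_\lambda(z')\le e_\lambda(v)+\frac{12\,d(z,v)^2}{\lambda K^2}+\eta(\lambda)+3A\lambda^3K\qquad\text{for all }v\in B(o,r-A\lambda).\]
\end{lemma}
\begin{proof}
Put $F=e_\lambda+\Pi$, $H=G_\lambda+\nabla\Pi$ and $s_k=d(x_k,x_{k-1})$. The function $\Pi$ is convex and $C^1$, so Lemma \ref{lemma-almost} holds for $F$ and $H$. By Hessian comparison, the second derivative of $\Pi$ along segments is at most $2/\lambda$, so Lemma \ref{lemma-env}(ii) holds for $F$ and $H$ with $3$ in place of $2$. Suppose that $y_k,x_{k+1}\in X$ and $\lambda|H(y_k)|/6\le1/4$. Then $F(x_{k+1})\le F(y_k)-\lambda|H(y_k)|^2/12$ and, by \eqref{nonneg}, for every $w\in X$,
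\begin{align}\label{basic}
\begin{split}
d(x_{k+1},w)^2&\le d(y_k,w)^2+\frac\lambda3\ip{H(y_k)}{\log_{y_k}w}+\frac{\lambda^2}{36}|H(y_k)|^2\\
&\le d(y_k,w)^2+\frac\lambda3\left(F(w)-F(x_{k+1})+\min\left\{\frac\lambda2d(y_k,w)^2,\eta(\lambda)\right\}\right).
\end{split}
\end{align}
For $w=x_k$ this gives
\begin{equation}\label{descent}
\frac\lambda3\big(F(x_{k+1})-F(x_k)\big)\le\left(1+\frac{\lambda^2}6\right)\alpha_k^2s_k^2-s_{k+1}^2.
\end{equation}

We show by induction that, for $0\le k\le K$,
\begin{equation}\label{energy}
x_k\in X\qquad\text{and}\qquad\frac\lambda3F(x_k)+s_k^2\le\frac\lambda3F(z).
\end{equation}
This is clear for $k=0$. Assume it for some $k<K$. Since $F(z)\le f^*+16A\lambda$ and $F\ge f^*-\lambda/4+\Pi$, we have
\[\Pi(x_k)\le17A\lambda\qquad\text{and}\qquad s_k^2\le6A\lambda^2.\]
Let $r_0=r-A\lambda$ and $b=A\lambda/6$, so that $17A\lambda^2\le b^2$ and $b\le1/4$. Then $d(x_k,o)\le r_0+b$, $s_k\le b$ and $d(y_k,o)\le r_0+2b$. It follows that $\lambda|H(y_k)|/6\le(\lambda+4b)/6\le b$ and $d(x_{k+1},o)\le r_0+3b=r-A\lambda/2$. Thus \eqref{descent} applies. As $\alpha_k\le1-1/K$ and $\lambda^2\le1/K$, we have $(1+\lambda^2/6)\alpha_k^2\le1$, which gives \eqref{energy} for $k+1$. This also proves the first assertion.

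Now fix $v\in B(o,r_0)$ and put
\[a_k=d(x_k,v),\qquad E_k=\frac\lambda3\big(F(x_k)-F(v)-\eta(\lambda)\big),\qquad Z_k=t_ka_k^2-(t_k-1)a_{k-1}^2+t_k(t_k-1)s_k^2.\]
Since $s_k\ge|a_k-a_{k-1}|$, we have $Z_k\ge(t_ka_k-(t_k-1)a_{k-1})^2\ge0$. The point $x_k$ lies on the geodesic from $x_{k-1}$ to $y_k$. Hence \eqref{basic} and the concavity in \eqref{nonneg} yield
\[E_{k+1}+a_{k+1}^2\le d(y_k,v)^2\le(1+\alpha_k)a_k^2-\alpha_ka_{k-1}^2+\alpha_k(1+\alpha_k)s_k^2.\]
For $k=0$ this reads $t_1^2E_1+Z_1\le a_0^2$. For $k\ge1$, multiply it by $t_{k+1}$ and add \eqref{descent} multiplied by $t_{k+1}(t_{k+1}-1)=t_k^2$. Using $t_{k+1}\alpha_k=t_k-1$, we get
\[t_{k+1}^2E_{k+1}+Z_{k+1}\le t_k^2E_k+Z_k+\frac{\lambda^2}6t_k^2s_k^2\le t_k^2E_k+Z_k+A\lambda^4t_K^2.\]
Summation gives $E_K\le4a_0^2/K^2+A\lambda^4K$. The conclusion follows because $F(v)=e_\lambda(v)$ and $F\ge e_\lambda$.
\end{proof}

Passing from $e_\lambda(z')$ to $f(z')$ may cost a quantity of order $\lambda$. The following lemma shows that a much smaller price is paid at some point close to $z'$. The algorithm does not need to know this point.

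\begin{lemma}\label{lemma-loc}
Let $0<\lambda\le r/(2A)$, $0<\sigma\le1/2$, $\rho\ge4A\sqrt\lambda$ and $\mu\ge0$. Let $z,w\in X$ satisfy $f(z),f(w)\le f^*+\sigma$, and suppose that
\[e_\lambda(z)\le e_\lambda(v)+\mu\qquad\text{for all }v\in B(o,r-A\lambda)\cap B(w,\sqrt\lambda).\]
Then there exists $w'\in X$ with $d(z,w')\le\rho$ and
\[f(w')\le f(w)+\mu+\eta(\lambda)+9\lambda(2\sigma)^{\kappa_0\rho^2/14}+\frac{7\sigma\sqrt\lambda}\rho+\lambda^3.\]
\end{lemma}
\begin{proof}
If $\theta=d(z,w)\le\rho$, take $w'=w$. Otherwise, let $\gamma$ be the segment from $z$ to $w$ and put
\[w'=\gamma(\rho/2),\qquad v=\gamma(\theta-\sqrt\lambda).\]
By \eqref{depth}, $w'$ is an interior point of $X$ and $d(v,o)\le r-\sqrt\lambda\,\rho/4\le r-A\lambda$. The vectors $\log_{w'}z$ and $\log_{w'}v$ point in opposite directions, so one of them has a nonnegative inner product with $G_\lambda(w')$. By Lemma \ref{lemma-almost},
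\begin{equation}\label{loc1}
e_\lambda(w')\le\max\{e_\lambda(z),e_\lambda(v)\}+\eta(\lambda)\le e_\lambda(v)+\mu+\eta(\lambda).
\end{equation}

We next compare the smoothing errors at $w'$ and $v$. Let $s_i=(f_i(w)-f_i(z))/\theta\in[-1,1]$, let $\Sigma=\frac1N\sum_is_i^2$, and let $\delta_i$ be the defect of $f_i\circ\gamma$. The defect of a convex function is at most twice its distance from the chord at the midpoint. For $f\circ\gamma$ this distance is at most $\sigma$, so $\frac1N\sum_i\delta_i\le2\sigma$. By convexity, the one-sided derivatives of $f_i\circ\gamma$ at $t$ differ from $s_i$ by at most $\delta_i/\min\{t,\theta-t\}$.

Let $\xi_i$ be a subgradient of $f_i$ at $w'$. Its tangential component lies between these one-sided derivatives, so its square is at most $s_i^2+4\delta_i/\rho$. By Lemma \ref{lemma-key}, $|\xi_i^\perp|^2\le36\,\delta_i^{\,q}$, where
\[q=\frac{\kappa_0\rho(\theta-\rho/2)}7\in\left[\frac{\kappa_0\rho^2}{14},1\right].\]
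Lemma \ref{lemma-env}(i) and Jensen's inequality now give
\begin{equation}\label{loc2}
f(w')\le e_\lambda(w')+\frac{\lambda\Sigma}4+\frac{2\lambda\sigma}\rho+9\lambda(2\sigma)^{\kappa_0\rho^2/14}.
\end{equation}

To estimate $e^{f_i}_\lambda(v)$, use the competitor $\gamma(\theta-\sqrt\lambda-\lambda s_i/2)$ in \eqref{def-res}. Between this point and $v$ we have $\min\{t,\theta-t\}\ge\sqrt\lambda/2$. Hence
\[e^{f_i}_\lambda(v)\le f_i(v)-\frac{\lambda s_i^2}2+\delta_i\sqrt\lambda+\frac1\lambda\psi\left(\frac{\lambda|s_i|}2\right)\le f_i(v)-\frac{\lambda s_i^2}4+\delta_i\sqrt\lambda+\lambda^3.\]
By convexity, $f(v)\le f(w)+\sigma\sqrt\lambda/\rho$. Averaging over $i$, we obtain
\begin{equation}\label{loc3}
e_\lambda(v)\le f(w)-\frac{\lambda\Sigma}4+\frac{\sigma\sqrt\lambda}\rho+2\sigma\sqrt\lambda+\lambda^3.
\end{equation}
When \eqref{loc1}, \eqref{loc2} and \eqref{loc3} are added, the terms containing $\Sigma$ cancel. Since $\rho<2$, the result follows.
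\end{proof}

We can now prove the upper bound.

\begin{theorem}\label{thm-upper}
There exists an absolute constant $C$ with the following property. Let $M$ be a complete Riemannian manifold of finite dimension at least $2$ which is a CAT$(\kappa)$ space and has sectional curvature at least $\kappa_0>0$. Let $X\subseteq M$ be a closed ball of radius $r<\pi/(4\sqrt\kappa)$, and let $n,N\ge1$ and $L>0$. Then there is a splitting algorithm which, for all convex $L$-Lipschitz functions $f_1,\ldots,f_N:X\to\mathbb R$, performs at most $n$ cycles and returns $x\in X$ such that their average $f$ satisfies
\[f(x)-\min_Xf\le\frac{CLr}{n\sqrt{1+\kappa_0r^2\log n}}.\]
\end{theorem}
\begin{proof}
Let $\kappa=L=1$. If $n$ is below a fixed absolute constant, we return $o$. So we may assume that $n$ is large. It is also enough to use at most $12n$ cycles, since replacing $n$ by $\lfloor n/12\rfloor$ changes the bound by an absolute factor.

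{\it Step 1.} We show that for every $\lambda_*\le r/(2A)$, a $\lambda_*$-admissible point can be found in at most $2r/\lambda_*$ cycles. Choose $k_0\ge0$ such that $2^{k_0}\lambda_*\in(r/(4A),r/(2A)]$. Then $o$ is $2^{k_0}\lambda_*$-admissible. Suppose that $z$ is $\lambda$-admissible and let $z'=S(z,\lambda,\lceil r/\lambda\rceil)$. Apply Lemma \ref{lemma-stage} to a point $v\in B(o,r-A\lambda)$ within distance $A\lambda$ of a minimum point of $f$. This gives
\[f(z')\le f^*+A\lambda+\lambda/4+48\lambda+2\lambda+2\lambda\le f^*+2A\lambda,\]
so $z'$ is $\lambda/2$-admissible. We do this for $\lambda=2^k\lambda_*$, $k=k_0,\ldots,1$, which takes at most $\sum_{k\ge1}2r/(2^k\lambda_*)=2r/\lambda_*$ cycles.

If $\kappa_0r^2\log n\le1$, the choice $\lambda_*=r/n$ proves the theorem. Assume from now on that $\kappa_0r^2\log n>1$.

{\it Step 2.} We choose the parameters of the remaining stages. Put
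\[R=(\kappa_0\log n)^{-1/2},\qquad\eps=R/n,\qquad\sigma=n^{-2/3},\qquad\rho_j=2^jR.\]
Then $(\log n)^{-1/2}\le R<r$ and $R\le\sqrt2R_n$. Let $T$ be the least integer with $\rho_T\ge2r$, so that $\rho_T<4$ and $2^T\le4\sqrt{\log n}$. For $0\le j\le T$ define
\[m_j=\min\{j,T-j\},\qquad\lambda_j=2^{2j+m_j}\eps,\qquad K_j=\left\lceil2^{-m_j/3}n\right\rceil.\]
Note that $2\le\lambda_j/\lambda_{j-1}\le8$ for $j\ge1$, that $\lambda_0=\eps$, and that $4r/n\le\lambda_T\le16(\log n)/n$. Consequently, if $n$ exceeds a number depending only on $A$, then $2\sigma\le n^{-1/2}$ and, for all $j$,
\[\lambda_j\le\min\left\{\frac r{2A},n^{-1/2}\right\},\qquad\lambda_j^2K_j\le1,\qquad A\lambda_j\le\sqrt{\lambda_j}\le\frac R{4A},\qquad2A\lambda_j\le\sigma.\]
The errors produced by Lemmas \ref{lemma-stage} and \ref{lemma-loc} will be
\begin{align*}
\mu_j&=\frac{48\rho_j^2}{\lambda_jK_j^2}+\eta(\lambda_j)+3A\lambda_j^3K_j,\\
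b_j&=\mu_j+\eta(\lambda_j)+9\lambda_j(2\sigma)^{\kappa_0\rho_{j-1}^2/14}+\frac{7\sigma\sqrt{\lambda_j}}{\rho_{j-1}}+\lambda_j^3.
\end{align*}
Since $\rho_j\le4\cdot2^{-m_j}$ and $\kappa_0R^2\log n=1$, we have
\begin{gather*}
\frac{\rho_j^2}{\lambda_jK_j^2}\le2^{-m_j/3}\eps,\qquad\eta(\lambda_j)\le2C_1R^2\lambda_j=2C_12^{m_j}\rho_j^2\eps\le32C_12^{-m_j}\eps,\\
\lambda_j(2\sigma)^{\kappa_0\rho_{j-1}^2/14}\le8^j\exp(-4^j/112)\,\eps.
\end{gather*}
Each of these three bounds sums over $j$ to at most an absolute multiple of $\eps$. The remaining terms of $b_j$ are $O(An^{-7/6}\log n)$, so their sum over $j$ is at most $\eps$ for large $n$. Hence there is an absolute constant $C_2$, independent of $A$, such that
\begin{equation}\label{sum}
\sum_{j=0}^Tb_j\le C_2\eps
\end{equation}
whenever $n$ exceeds a number depending only on $A$. We now fix $A=\max\{1000,C_2+1\}$.

{\it Step 3.} The algorithm computes a $\lambda_T$-admissible point $z_T$ by Step 1, then
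\[z_{j-1}=S(z_j,\lambda_j,K_j),\qquad j=T,\ldots,0,\]
and returns $z_{-1}$. The number of cycles is at most $n+\sum_jK_j\le n+10n+(T+1)\le12n$.

We prove by downward induction on $j\ge0$ that $z_j$ is $\lambda_j$-admissible and that there exists $w_j\in X$ with
\[d(z_j,w_j)\le\rho_j\qquad\text{and}\qquad f(w_j)\le f^*+\sum_{j<k\le T}b_k.\]
For $j=T$, let $w_T$ be a minimum point of $f$. Assume the assertion for some $j\ge0$. If $v\in B(o,r-A\lambda_j)\cap B(w_j,\sqrt{\lambda_j})$, then $d(z_j,v)\le2\rho_j$, and Lemma \ref{lemma-stage} gives
\begin{equation}\label{step}
e_{\lambda_j}(z_{j-1})\le e_{\lambda_j}(v)+\mu_j.
\end{equation}
There is such a point $v$ with $d(v,w_j)\le A\lambda_j$. By \eqref{sum} and $\eps\le\lambda_j$, it follows that
\begin{equation}\label{value}
f(z_{j-1})\le f(w_j)+\mu_j+(A+1/4)\lambda_j\le f^*+2A\lambda_j.
\end{equation}
Suppose that $j\ge1$. Since $d(z_{j-1},o)\le r-A\lambda_j/2$ and $\lambda_j/8\le\lambda_{j-1}\le\lambda_j/2$, the point $z_{j-1}$ is $\lambda_{j-1}$-admissible. By \eqref{value}, both $f(z_{j-1})$ and $f(w_j)$ are at most $f^*+\sigma$. In view of \eqref{step}, Lemma \ref{lemma-loc} with $\rho=\rho_{j-1}$ provides $w_{j-1}\in X$ such that $d(z_{j-1},w_{j-1})\le\rho_{j-1}$ and $f(w_{j-1})\le f(w_j)+b_j$. This completes the induction.

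Finally, \eqref{value} for $j=0$ gives $f(z_{-1})-f^*\le2A\eps\le2\sqrt2AR_n/n$.
\end{proof}

We turn to the lower bound. Let $M$ be the unit sphere of $\mathbb R^{\nu+1}$. The functions used in Euclidean lower bounds are built from seminorms, whose restrictions to the sphere need not be convex. The next lemma restores convexity on a ball of radius $2\rho$ at the price of an exponent $1+O(\rho^2)$.

\begin{lemma}\label{lemma-hard}
Let $0<\rho\le r/4$, $c=\cos3\rho$, $p=1/c$ and $\omega(x)=(\ip xo-c)/(1-c)$. Let $Q$ be a seminorm on $\mathbb R^{\nu+1}$ with $Q(o)\le\rho$ and $Q(x)\le2|x|$ for all $x$. Then the function $h_Q:X\to[0,\infty)$,
\[h_Q(x)=\begin{cases}\max\left\{\frac1{20}Q(x)^p(\rho\,\omega(x))^{1-p},\ d(x,o)-\rho\right\},&\text{if }d(x,o)\le2\rho,\\ d(x,o)-\rho,&\text{otherwise},\end{cases}\]
is convex and $1$-Lipschitz. Moreover, $p\le1+6\rho^2$, and $h_Q\ge\frac\rho{20}(Q/\rho)^p$ on $B(o,2\rho)$.
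\end{lemma}
\begin{proof}
As $\rho<1/5$, we have $p\le1+6\rho^2\le5/4$. On $B(o,2\rho)$ we have $Q\le5\rho$ and
\[1\ge\omega\ge1-\frac{\sin^2\rho}{\sin^2(3\rho/2)}\ge\frac12.\]
In particular, the stated lower bound for $h_Q$ holds.

The function $(a,b)\mapsto a^pb^{1-p}$ is convex on $[0,\infty)\times(0,\infty)$ and nondecreasing in $a$. Hence $\Phi=Q^p(\rho\,\omega)^{1-p}$ is convex, in the Euclidean sense, on the half-space $\ip xo>c$. For $x\in B(o,2\rho)$ and $c/\ip xo<s\le1$, the value $\Phi(sx)$ is a nonnegative constant multiple of $s^p(s\ip xo-c)^{1-p}$. Since $pc=1$, the logarithmic derivative of this expression is
\[\frac{s\ip xo-1}{s(s\ip xo-c)}\le0,\]
so $\Phi(x)\le\Phi(sx)$. If $x$ is the spherical midpoint of $y,z\in B(o,2\rho)$, then $(y+z)/2=sx$ for such an $s$. Therefore $\Phi(x)\le(\Phi(y)+\Phi(z))/2$, and the continuous function $\Phi$ is geodesically convex on $B(o,2\rho)$.

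On this ball $u=Q/(\rho\,\omega)\le10$, so $u^{p-1}\le2$ and $\Phi=Qu^{p-1}\le10\rho$. Along a segment in the ball we have $|\omega'|\le2\rho/(1-c)$. Using $p-1=p(1-c)$, we obtain almost everywhere
\[|\Phi'|\le2pu^{p-1}+2p\rho^2u^p\le7.\]
Since $\Phi/20\le\rho/2$, the function $h_Q$ equals $d(\cdot,o)-\rho$ outside $B(o,3\rho/2)$. Thus $h_Q$ is locally convex and locally $1$-Lipschitz on the convex set $X$, and the conclusion follows.
\end{proof}

\begin{theorem}\label{thm-lower}
There exists an absolute constant $c_0>0$ with the following property. Let $n\ge1$, $N\ge2$ and $L>0$, and let $X$ be a closed ball of radius $r<\pi/(4\sqrt\kappa)$ in the sphere of curvature $\kappa>0$ and dimension $\nu\ge3nN$. For every deterministic splitting algorithm which makes at most $nN$ calls, there exist convex $L$-Lipschitz functions $f_1,\ldots,f_N:X\to\mathbb R$ such that their average $f$ and the returned point $x$ satisfy
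\[f(x)-\min_Xf\ge\frac{c_0Lr}{n\sqrt{1+\kappa r^2\log n}}.\]
\end{theorem}
\begin{proof}
Let $\kappa=\kappa_0=L=1$, $\rho=R_n/4$ and $m=3n$. Since $3\lfloor N/2\rfloor\ge N$, the calls can be divided into $m$ consecutive blocks, possibly empty, of at most $\lfloor N/2\rfloor$ calls each. Let $I_k$ be the set of indices $i$ which are not called in block $k$, so that $|I_k|\ge N/2$.

While running the algorithm, we construct orthonormal vectors $v_1,\ldots,v_m$ orthogonal to $o$. Write $\ell_0(y)=\rho\ip yo/\sqrt m$, $\ell_k(y)=\ip y{v_k}$ and
\[Q_i^j(y)=\Bigg(\sum_{1\le k<j,\ i\in I_k}\big(\ell_k(y)-\ell_{k-1}(y)\big)^2\Bigg)^{1/2},\qquad1\le j\le m+1.\]
These seminorms satisfy the assumptions of Lemma \ref{lemma-hard}, and $Q_i^j$ depends only on the blocks and vectors with index less than $j$. In block $j$, we answer a call with index $i$ using the function $h_{Q_i^j}$. At the end of this block we choose a unit vector $v_j$ orthogonal to $o,v_1,\ldots,v_{j-1}$ and to all points at which calls have been made so far. We choose $v_m$ orthogonal also to the returned point $x$. This is possible because there are at most $nN+m+1\le\nu$ linear conditions in $\mathbb R^{\nu+1}$. Finally, set $Q_i=Q_i^{m+1}$ and $f_i=h_{Q_i}$.

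We check that the answers are correct for these functions. Consider a call $(i,y,\lambda)$ in block $j$. Let $U$ be the orthogonal map which changes the signs of $v_j,\ldots,v_m$ and fixes their orthogonal complement. It fixes $o$ and $y$. Since $i\notin I_j$, the term $\ell_j-\ell_{j-1}$ does not occur in $Q_i$, so both $f_i$ and $h_{Q_i^j}$ are invariant under $U$. By uniqueness, their resolvents at $y$ are fixed by $U$. The two functions agree on the fixed points of $U$ in $X$, so these resolvents coincide.

The functions $f_i$ are nonnegative and vanish at
\[x^*=\frac1{\sqrt{1+\rho^2}}\Bigg(o+\frac\rho{\sqrt m}\sum_{k=1}^mv_k\Bigg),\]
because $d(o,x^*)=\arctan\rho\le\rho$ and all the numbers $\ell_k(x^*)$ are equal. Hence $\min_Xf=0$.

If $d(x,o)>2\rho$, then $f(x)\ge\rho$ and we are done. Otherwise, since $\ell_m(x)=0$, the Cauchy--Schwarz inequality gives
\[D:=\Bigg(\sum_{k=1}^m\big(\ell_k(x)-\ell_{k-1}(x)\big)^2\Bigg)^{1/2}\ge\frac{\ell_0(x)}{\sqrt m}\ge\frac\rho{2m}.\]
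We have $Q_i(x)\le D$ for every $i$ and $\frac1N\sum_iQ_i(x)^2\ge D^2/2$. Therefore $\frac1N\sum_iQ_i(x)\ge D/2\ge\rho/(12n)$. By Lemma \ref{lemma-hard} and Jensen's inequality,
\[f(x)\ge\frac\rho{20}(12n)^{-p}\ge\frac{\rho}{20\cdot12^2\,n}\exp\left(-6\rho^2\log n\right).\]
As $\rho=R_n/4$ and $R_n^2\log n\le1$, the proof is complete.
\end{proof}

\begin{remark}
Theorems \ref{thm-upper} and \ref{thm-lower} can be restated in terms of the accuracy $\eps$. Let $N\ge2$, $r<\pi/(4\sqrt\kappa)$, and let $\eps/(Lr)$ be below a suitable absolute constant. The number of calls which a deterministic splitting algorithm needs in the worst case over spheres of curvature $\kappa$ and of all dimensions is, up to absolute factors,
\[\frac{NLr}{\eps\sqrt{1+\kappa r^2\log(Lr/\eps)}}.\]
As $\kappa\searrow0$, this becomes the Euclidean complexity $NLr/\eps$ of \cite{WooSre16}.
\end{remark}

\begin{remark}
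Besides the uniqueness of the resolvent, the proofs use only the properties of $\psi$ and $\chi$ listed before Lemma \ref{lemma-env}. Hence both theorems hold as well for $\psi(s)=s^2$, which gives the resolvent of \cite{OhtPal15}. For this resolvent, the lower bound of \cite{WooSre16} shows that the logarithmic gain is impossible without the lower curvature bound, because Euclidean spaces are CAT$(\kappa)$ for every $\kappa>0$.
\end{remark}

\begin{remark}
The absolute constants above are large and we have not tried to optimize them. Theorem \ref{thm-lower} does not cover randomized algorithms, which in Euclidean spaces have a better dependence on $N$ \cite{WooSre16}. It also leaves open whether faster rates are possible on particular manifolds of nonconstant positive curvature.
\end{remark}

\end{document}
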